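# Peripheral Weighting: The Price of Discarding Rejected Samples in Online Ensemble Learning With Mixed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mixed feedback, a classifier is told the true label with probability $\rho$ and otherwise learns only whether it was right. A rejected prediction leaves an unlabeled sample, which a supervised update rule must discard. We determine what discarding costs when the rest of the learner is designed optimally. Consider any pool of $N$ classifiers with $K$ classes whose best member errs at most $L$ times in $T$ rounds. Up to a factor $O(K\ln N)$, the optimal number of mistakes is
$$L+\min\{\sqrt{D(L+1)},\ \sqrt T,\ 1/\rho\}.$$
Here $D$ is the eluder dimension of the pool if a rejection leaves no trace, and its star number if the learner remembers that a rejection occurred. This one bit can reduce the number of mistakes exponentially. The algorithm that exploits it has a horizon-free mistake bound, which we show to be optimal up to a universal constant over pools of given size and star number, under mild size conditions. It also tolerates concept drift.

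## I. Introduction

Checking a prediction is often easier than supplying a label. Hu, Liu, Hao, Cheng, and He [1] therefore study real-time safety assessment under *mixed feedback*, where most predictions are merely confirmed or rejected. They observe that a model which skips its update after a rejection can repeat the same error indefinitely, and their PB-OEL framework penalizes the rejected class on the rejected sample.

However, the failure of particular models does not show that rejected samples are needed. A learner could discard them and explore until the correct label is confirmed. Reward-inaction automata [2] and the reward form of EXP4 [3] work this way, as does the ensemble-level weight update of PB-OEL itself. This paper asks how many mistakes discarding forces on the *best possible* learner.

Existing minimax results for bandit classification allow unrestricted use of rejected samples [4]–[6]. EXP4 and the algorithm of Erez et al. [6] happen not to use them. Together they give regret $O(\min\{\sqrt{KT\ln N},\,N\ln(NT)+\sqrt{T\ln N}\})$, a guarantee that grows with $T$ even on noiseless streams. The closest model is apple tasting [7], [8], where the label is seen only after predicting one fixed class. Here, by contrast, the class that must be predicted is the unknown true one, and a failure erases the input. Success-only training has also been compared with contrastive training at the population level [9]. To our knowledge, the minimax cost of discarding has not been studied.

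The answer involves the star number [10] and the eluder dimension [11]; see [13], [14] for their relationship. In contextual bandits, the former is associated with independent inputs and the latter with adversarial inputs [12]. In this paper the inputs are always adversarial, and the learner's memory decides which parameter applies. The contributions are as follows:

1. An algorithm, Peripheral Weighting, is proposed. After a mistake it promotes classifiers that belong to a small minority on *some* input, without consulting the misclassified sample. Its mistake bound depends on the star number and is independent of the horizon, including under drift.
2. A matching lower bound is proved, including the logarithmic factors.
3. The price of discarding is determined for every finite pool, up to a factor $O(K\ln N)$, both with and without a record of rejections.

Section II defines the model, and Section III states the results. Section IV gives examples, and Section V concludes. The main proofs are in the Appendix.

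## II. Problem Formulation

### A. Discarding Under Mixed Feedback

Let $\mathcal H$ be a known pool of $N\ge2$ distinct classifiers $h:\mathcal X\to\{0,\dots,K-1\}$. A stream $(x_t,y_t)$ of length at most $T$ is fixed in advance. The modes $Z_t\in\{\mathrm F,\mathrm P\}$ are independent, with $\mathbb P(Z_t=\mathrm F)=\rho$. We set $1/0=\infty$.

In round $t$, the learner sees $x_t$ and $Z_t$ and predicts $a_t$. The round is *resolved* if $Z_t=\mathrm F$ or $a_t=y_t$, and *rejected* otherwise.

The prediction is an arbitrary function of $x_t$, $Z_t$, a persistent random seed, fresh i.i.d. coins, and a *record* of the past. A resolved round appends $(x_t,y_t,a_t,Z_t)$ to the record. Three types of learner differ in what a rejected round appends:

- A **retaining** learner appends $(x_t,a_t)$. The penalty update of [1] is of this type.
- An **alarm** learner appends only a symbol $\bot$. It may thus count errors, restart, or adjust its exploration.
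- A **silent** learner appends nothing. In particular, it has no clock that advances on rejected rounds.

Let $M$ be the number of mistakes. On a stream of length $T$, the expected accuracy is $1-\mathbb E[M]/T$.

For an integer $0\le L\le T$, a stream is *$(L,m)$-admissible* if it splits into at most $m$ intervals, each assigned a classifier in $\mathcal H$, so that these classifiers make at most $L$ errors in total. Let $M_{\rm ret}\le M_{\rm al}\le M_{\rm sil}$ be the minimax values of $\mathbb E[M]$ over $(L,1)$-admissible streams for the three types. Learners may know all parameters. The symbols $c,C$ denote positive universal constants whose values may change.

### B. Dimensions of the Classifier Pool

Points $x_1,\dots,x_n$ form an *eluder sequence* if there are $h_0,\dots,h_n\in\mathcal H$ such that, for every $i\ge1$,
$$h_i(x_i)\ne h_0(x_i),\qquad h_i(x_j)=h_0(x_j)\quad\text{for all }j<i.$$
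They form a *star* if the equality holds for all $j\neq i$. The largest lengths are the eluder dimension $\mathfrak e$ and the star number $\mathfrak s$. They satisfy $1\le\mathfrak s\le\mathfrak e\le N-1$.

## III. Peripheral Weighting and the Price of Discarding

### A. Weight Allocation Without Rejected Samples

Fix $s\ge\mathfrak s$ and put
$$S=s+2K,\qquad \ell=\tfrac14\ln(KS),\qquad \sigma=KS/\ell .$$
Given a parameter $\Lambda>0$, define
$$r=\sqrt{\frac{2\sigma\Lambda}{L+\Lambda}},\qquad \beta=\frac r{32\sigma},\qquad \eta=\beta\max\{1,r\},$$
$$\delta=\frac{\min\{1,r\}}{16},\qquad \theta=\frac\delta S,\qquad \gamma=\frac{(K-1)\beta}{\ell}.$$

The algorithm maintains a distribution $\pi$ on $\mathcal H$, initially uniform. For an input $x$, write $\pi_y=\pi\{h:h(x)=y\}$. Let $f(x)$ be the smallest label maximizing $\pi_y$, and let $\mu(x)=1-\pi_{f(x)}$ be the dissenting weight. Call $x$ *light* if $\mu(x)<\theta$ and *heavy* otherwise. The *periphery* is
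$$G(\pi)=\{h: h(x)\ne f(x)\text{ for some light }x\in\mathcal X\}.$$

On a light input, the algorithm predicts $f(x)$. On a heavy input, it sets $\nu=\max\{\mu(x),2\gamma\}$ and draws its prediction from
$$p_{f(x)}=1-\nu,\qquad p_y=\frac\beta\ell+\frac{\nu-\gamma}{\mu(x)}\,\pi_y\quad(y\ne f(x)).\tag{1}$$

After a correct prediction $y$ on a heavy input, it multiplies the weights of the classifiers that voted for $y$ by $e^g$ and normalizes, where
$$g=\begin{cases}\beta/p_y,&\pi_y\le1/2,\\ \eta/p_y,&\pi_y>1/2.\end{cases}\tag{2}$$
A correct prediction on a light input changes nothing. After any mistake, it sets
$$\pi(h)\leftarrow(1-\alpha)\frac{\pi(h)\,e^{\beta\mathbf 1\{h\in G(\pi)\}}}{1+(e^\beta-1)\,\pi(G(\pi))}+\frac\alpha N .\tag{3}$$
The term in $\alpha$ is the fixed-share step of [15] and is needed only under drift. Update (3) does not involve the sample, so this is an alarm learner.

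The idea is as follows. When the algorithm errs on a light input, every classifier that was right lies in the periphery, whichever input it was. Promoting the whole periphery costs little, by the next lemma. Its proof is the usual minimal-cover argument for the star number (cf. [10]).

**Lemma 1.** *For every $\pi$, $\pi(G(\pi))\le(\mathfrak s+1)\theta\le\delta$.*

*Proof:* The periphery is a union of sets $\{h:h(x)\ne f(x)\}$, each of mass below $\theta$. If it is nonempty, take a minimal subfamily with the same union, indexed by $x_0,\dots,x_n$. By minimality, there are $h_0,\dots,h_n$ with $h_i(x_j)\ne f(x_j)$ exactly when $i=j$. Hence $x_1,\dots,x_n$ is a star, and $n\le\mathfrak s$. ∎

**Theorem 1.** *Take $\Lambda=\ln N$ and $\alpha=0$. For every $\rho\in[0,1]$ and every $(L,1)$-admissible stream of any length, Peripheral Weighting satisfies*
$$\mathbb E[M]\le L+49\sqrt{\sigma\,(L+\ln N)\ln N}.\tag{4}$$

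*Proof:* See Appendix A. ∎

The coefficient of $L$ is one, so (4) is also an accuracy guarantee relative to the best classifier. It extends to a changing best classifier without a drift detector or restarts.

**Corollary 1.** *Take $\alpha=1/(512\sigma(L+1))$ and $\Lambda=m\ln(N/\alpha)$. On every $(L,m)$-admissible stream,*
$$\mathbb E[M]\le L+m+49\sqrt{\sigma\Lambda(L+\Lambda)}.$$
*For $L=0$, the algorithm does not depend on $m$.*

*Proof:* See Appendix B. ∎

### B. Optimality and the Value of an Alarm

For $s\ge K$, the parameter $\sigma$ has order $Ks/\ln(Ks)$. The next theorem shows that the mistake bound (4) is then optimal, including this logarithm.

**Theorem 2.** *Let $K\ge2$, $s\ge\max\{K,6\}$, $N\ge(Ks)^2$, and $\rho=0$. There is a pool with at most $N$ classifiers and star number at most $s$ such that, for every $L$ and all sufficiently large $T$,*
$$M_{\rm al}\ge c\Big(L+\sqrt{\sigma\,(L+\ln N)\ln N}\Big).$$

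*Proof:* See Appendices C and D. ∎

We now turn from the hardest pool to an arbitrary one. Define
$$\Psi(D)=L+\min\big\{\sqrt{D(L+1)},\ \sqrt T,\ 1/\rho\big\}.$$

**Theorem 3.** *For every pool and all $L,T,\rho$,*
$$\begin{aligned}
c\,(L+1)&\le M_{\rm ret}\le CK\ln N\cdot(L+1),\\
c\,\Psi(\mathfrak s)&\le M_{\rm al}\le CK\ln N\cdot\Psi(\mathfrak s),\\
c\,\Psi(\mathfrak e)&\le M_{\rm sil}\le CK\ln N\cdot\Psi(\mathfrak e).
\end{aligned}$$

*Proof:* See Appendix E. ∎

Under drift, the alarm matters even for a pool of two classifiers.

**Corollary 2.** *Let $2\le m\le T$. For every pool and every silent learner, some $(0,m)$-admissible stream gives*
$$\mathbb E[M]\ge c\min\{\sqrt{mT},\ m/\rho\}.$$

*Proof:* See Appendix F. ∎

On the same streams, Corollary 1 gives $O(m\sqrt\sigma\ln(\sigma N))$ mistakes, regardless of $T$ and $\rho$.

### C. Overall Procedure

Each round of Peripheral Weighting has three steps:

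1. Compute the weighted vote on $x_t$. Predict $f(x_t)$ if $x_t$ is light, and sample from (1) otherwise.
2. If the prediction is correct and $x_t$ is heavy, update using (2).
3. If the prediction is wrong, discard $x_t$ and apply (3).

The first two steps take $O(N+K)$ operations. The third can be done in one pass over the distinct vote patterns $(h(x))_{h\in\mathcal H}$. We make no efficiency claim when these patterns are given only implicitly.

## IV. Examples

Take $K=2$ and $L=0$. The table gives mistake bounds for $\rho=0$ and $T\ge N$.

| Pool | $\mathfrak s$ | $\mathfrak e$ | Retaining | Alarm | Silent |
|---|---|---|---|---|---|
| $N$ thresholds on one sensor | $\le2$ | $N-1$ | $O(\ln N)$ | $O(\ln N)$ | $\Omega(\sqrt N)$ |
| The zero function and $N-1$ point indicators | $N-1$ | $N-1$ | $\le1$ | $\Omega(\sqrt N)$ | $\Omega(\sqrt N)$ |

The entry $\le 1$ is attained by predicting $0$ until the first mistake, which identifies the target. All other mistake bounds follow from Theorem 3.

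The second separation also occurs for well-separated linear classifiers. Two random vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. Hence there are $\lfloor e^{d/16}\rfloor$ unit vectors $z_i$ with pairwise inner products at most $1/2$. These vectors form a star for the zero classifier and the classifiers $\mathbf 1\{\langle z_i,\cdot\rangle>3/4\}$.

After appending a constant feature, the squared input norm is $2$, the squared weight norm is at most $25/16$, and the margin is at least $1/4$. The perceptron, a retaining learner, therefore makes at most $2\cdot\frac{25}{16}\cdot16=50$ mistakes [17]. By Theorem 3, every alarm learner can be forced to make
$$c\min\{e^{d/32},\ \sqrt T,\ 1/\rho\}$$
expected mistakes. On such data, no exploration or restart rule can replace the use of rejected samples advocated in [1].

## V. Conclusion

The cost of discarding rejected samples is governed by the eluder dimension when a rejection leaves no trace, and by the star number when its occurrence is remembered. In the second case, Peripheral Weighting attains the optimal worst-case mistake bound up to a constant in the range of Theorem 2.

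The results concern a fixed pool and a known error budget. Theorem 2 bounds total mistakes, so it does not show that the second term of (4) is optimal when $L\gg\sigma\ln N$. That regime, and a constant-factor description of $M_{\rm al}$ for each individual pool, remain open.

## Appendix

### A. Proof of Theorem 1

Since $KS\ge10$, we have $\ell\ge1/2$ and $\sigma\ge\sqrt{KS}=e^{2\ell}$. The definitions and $r^2\le2\sigma$ give
$$\beta\le\eta\le\delta\le\tfrac1{16},\qquad 2\sigma\beta^2=\eta\delta .$$
Thus $\beta\le\delta/\sqrt{2\sigma}$, and consequently
$$\beta e^\ell\le\delta,\qquad \gamma\le\frac{K\beta}\ell\le\delta\sqrt{\frac{K}{2S\ell}}\le\delta,\qquad 2\gamma\beta\le\frac{2\sigma\beta^2}{S}=\eta\theta.\tag{5}$$
In particular, (1) is a probability distribution.

Fix a classifier $h$, a current distribution $\pi$, and a sample $(x,y)$. Let $\iota=\mathbf 1\{h(x)\neq y\}$, let $w$ be the algorithm's mistake probability, and let $\Delta$ be the change in $\ln\pi(h)$. We claim that, whenever $\alpha\le\beta\delta$,
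$$\mathbb E[\Delta]\ge(1-8\delta)\beta w-\eta\iota.\tag{6}$$

On a mistake, Lemma 1 and the bounds $e^\beta-1\le2\beta$ and $\ln(1-\alpha)\ge-2\alpha$ give
$$\Delta\ge\beta\mathbf 1\{h\in G(\pi)\}-4\beta\delta.\tag{7}$$

*Case 1: $x$ is light.* If $y=f(x)$, then $w=\Delta=0$. Otherwise $w=1$, and $\iota=0$ implies $h\in G(\pi)$. Then (7) gives $\Delta\ge\beta(1-\iota)-4\beta\delta$, which implies (6).

For heavy $x$, mistakes contribute at least $-4\beta\delta w$ to $\mathbb E[\Delta]$. Correct predictions contribute
$$\Gamma=p_y\big[g(1-\iota)-\ln(1+\pi_y(e^g-1))\big].$$
It therefore suffices to prove $\Gamma\ge(1-4\delta)\beta w-\eta\iota$ in the two remaining cases. Write $\mu=\mu(x)$.

*Case 2: $x$ is heavy and $\pi_y\le1/2$.* Here
$$p_y\ge\max\{\beta/\ell,\ \pi_y/2,\ \pi_y-\gamma\}.$$
For $y\ne f(x)$, this follows from (1), because $\nu-\gamma\ge\max\{\mu/2,\mu-\gamma\}$ and $\pi_y\le\mu$. For $y=f(x)$, we have $\mu\ge1/2$, so $p_y=\pi_y\ge1/K\ge\beta/\ell$.

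Hence $g\le\ell$, and $e^g-1\le g+g^2e^\ell/2$. By (5),
$$\Gamma\ge\beta(1-\iota)-\beta\pi_y-\frac{\pi_y}{2p_y}\beta^2e^\ell\ge\beta(1-\pi_y-\delta)-\eta\iota .$$
Since $1-\pi_y\ge1/2$, we have $w\le1-\pi_y+\gamma\le(1+2\delta)(1-\pi_y)$. It follows that
$$1-\pi_y-\delta\ge(1-2\delta)(1-\pi_y)\ge(1-4\delta)w .$$

*Case 3: $x$ is heavy and $\pi_y>1/2$.* Now $y=f(x)$, $w=\nu<1/2$, and $g\le2\eta$. Using $1-e^{-g}\ge g-g^2/2$,
$$\Gamma=-\eta\iota-p_y\ln\big(1-\mu(1-e^{-g})\big)\ge-\eta\iota+\eta\mu(1-\eta).$$
We have $\eta\mu\ge\beta\mu$, and also $\eta\mu\ge\eta\theta\ge2\gamma\beta$ by (5). Thus $\eta\mu\ge\beta w$. Since $\eta\le\delta$, this completes the proof of (6).

Sum (6) for a classifier with at most $L$ errors. Its log-weight starts at $-\ln N$ and never exceeds $0$, so
$$(1-8\delta)\beta\,\mathbb E[M]\le\eta L+\Lambda.\tag{8}$$
Put $Q=\sqrt{2\sigma\Lambda(L+\Lambda)}$. Then $rL\le Q$, $\Lambda/\beta=16Q$, and $(1-8\delta)^{-1}\le1+16\delta$. Therefore
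$$\mathbb E[M]\le(1+\min\{1,r\})\big(\max\{1,r\}L+16Q\big)\le(1+2r)L+32Q\le L+34Q.$$
Finally, $34\sqrt2<49$. ∎

### B. Proof of Corollary 1

Since $\Lambda\ge1$, we have $r^2\ge1/(L+1)$. Hence $\beta\delta\ge\min\{1,r^2\}/(512\sigma)\ge\alpha$, and (6) applies.

In each interval, sum (6) for its assigned classifier over the rounds that follow the algorithm's first mistake in that interval. Whether a round is included is determined by the past. By (3), the classifier's weight is at least $\alpha/N$ just after that mistake, so the increments total at most $\ln(N/\alpha)$.

Adding over the intervals gives (8) for all but at most $m$ mistakes. The last calculation of Appendix A then gives the bound. For $L=0$, we have $r=\sqrt{2\sigma}$, so no quantity used by the algorithm depends on $m$. ∎

### C. Hiding Errors Among Decoys

Both alarm lower bounds hide informative points $v_t$ among decoys $u_t$. A learner that rarely deviates from a default label on the decoys also rarely deviates on the informative points, and so does not get to keep one.

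**Lemma 2.** *Fix a function $f:\mathcal X\to\{0,\dots,K-1\}$ and integers $n,\kappa\ge1$. Suppose that a random classifier $h\in\mathcal H$ and finitely supported random points $(u_t,v_t)_{t\le n}$ satisfy the following.*

*(a) With probability at least $3/4$, $h(v_t)\ne f(v_t)$ for all $t$, and $h(u_t)\ne f(u_t)$ for at most $L$ values of $t$.*

*(b) For all $t$, $x$, and $y\ne f(x)$,*
$$\mathbb P(v_t=x,\ h(x)=y\mid u_{<t})\le\kappa^{-1}\,\mathbb P(u_t=x\mid u_{<t}).$$

*Then there is a random stream of length $n$ on which $h$ always errs at most $L$ times and every alarm learner has $\mathbb E[M]\ge R/3$, where*
$$R=\big\lfloor\tfrac1{16}\min\{n,\sqrt{\kappa n},1/\rho\}\big\rfloor .$$

*Proof:* Assume $R\ge1$. Let the $B_t$ be independent Bernoulli variables with mean $\varepsilon=8R/n\le1/2$. On the event in (a), present $(v_t,h(v_t))$ if $B_t=1$ and $(u_t,f(u_t))$ otherwise. Outside that event, present the same points labeled by $h$.

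Define an auxiliary run with the same seed, coins, and modes. If $B_t=0$, it processes $(u_t,f(u_t))$ normally. If $B_t=1$, it appends $\bot$ and counts a mistake. Let $A_t(x)$ be the prediction this run would make on $x$ in round $t$. Let $O_t$ be the event that it has counted fewer than $R$ mistakes before round $t$.

The coin $B_t$ is independent of $(O_t,A_t,Z_t,u_t,v_t,h)$. At most $R$ mistakes are counted while $O_t$ holds, so
$$\varepsilon\sum_t\mathbb P(O_t)\le R,\qquad(1-\varepsilon)\sum_t\mathbb P\big(O_t,\ A_t(u_t)\ne f(u_t)\big)\le R.\tag{9}$$
The pair $(O_t,A_t)$ is a function of $u_{<t}$ and of variables independent of $h$ and all the points. Condition on these, apply (b) with $y=A_t(x)$, and sum over the $x$ with $A_t(x)\ne f(x)$. This gives
$$\mathbb P\big(O_t,\ A_t(v_t)=h(v_t)\ne f(v_t)\big)\le\kappa^{-1}\mathbb P\big(O_t,\ A_t(u_t)\ne f(u_t)\big).\tag{10}$$

Consider four bad events:

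- The event in (a) fails. This has probability at most $1/4$.
- $\sum_tB_t<R$. By Chebyshev's inequality, this has probability at most $8/(49R)<1/6$.
- For some $t$, $O_t$ holds, $B_t=1$, and $Z_t=\mathrm F$. By (9), this has probability at most $\rho R\le1/16$.
- For some $t$, $O_t$ holds, $B_t=1$, and $A_t(v_t)=h(v_t)\ne f(v_t)$. By (9) and (10), this has probability at most $2\varepsilon R/\kappa=16R^2/(\kappa n)\le1/16$.

With probability more than $1/3$, none occurs. In that case, by induction on $t$, the actual and auxiliary runs have the same records and mistakes until both reach $R$ mistakes. ∎

We also use a *trivial bound*, valid for all three learner types. Choose a point on which two classifiers differ, and present it $\max\{L,1\}$ times with labels drawn independently and uniformly from their two values. This stream is admissible and forces $\max\{L,1\}/2$ expected mistakes. It supplies the term $L$ in the lower bounds. It also covers every case below in which $n$ or $R$ rounds to zero, since the other term claimed is then bounded by a constant.

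### D. Proof of Theorem 2

*Part 1 (Base pool).* Put $q=\lfloor s/6\rfloor$, $\kappa=\max\{1,K-2\}$, and $b=\lfloor\log_2(Ks)\rfloor$. The base pool $\mathcal B$ consists of the triples
$$(i,\chi,\lambda)\in\{1,\dots,q\}\times\{1,\dots,\kappa\}\times\{0,\dots,2^b-1\},$$
so $|\mathcal B|\le(Ks)^2$. Its inputs are $(j,\pm,\tau)$ with $1\le j\le q$ and integer $0\le\tau\le2^b$. The classifier $(i,\chi,\lambda)$ outputs $\chi$ on $(i,+,\tau)$ if $\lambda\ge\tau$, and on $(i,-,\tau)$ if $\lambda<\tau$. In all other cases it outputs $0$.

We apply Lemma 2 with $f\equiv0$ and an error budget $L_0$ in two ways. Draw $I,J_1,J_2,\dots$ uniformly from $\{1,\dots,q\}$, and draw $\chi$ and $\lambda_1,\dots,\lambda_q$ uniformly from their ranges, all independently. Let $h=(I,\chi,\lambda_I)$.

First, take $u_t=(J_t,+,0)$, $v_t=(I,+,0)$, and $n=\lfloor q(L_0+1)/4\rfloor$. The expected number of $t$ with $J_t=I$ is $n/q$, so Markov's inequality gives (a). Independence gives (b).

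Second, take $n=\lfloor qb/4\rfloor$. Suppose that $i$ occurs $j$ times among $J_1,\dots,J_{t-1}$. If $j<b$, let $\tau$ be the midpoint of the half-open dyadic interval given by the first $j$ bits of $\lambda_i$. Exactly one of the conditions $\lambda_i\ge\tau$ and $\lambda_i<\tau$ holds. Let $v_t(i)$ be the corresponding input $(i,\pm,\tau)$, and let $u_t(i)$ be the other one. If $j\ge b$, let both be $(i,-,0)$. Set $u_t=u_t(J_t)$ and $v_t=v_t(I)$.

Always $h(u_t)=0$. Moreover, $h(v_t)=\chi$ for all $t$ unless $I$ occurs at least $b$ times among $J_1,\dots,J_n$. That event has probability at most $n/(qb)\le1/4$, so (a) holds.

The points $u_{<t}$ reveal exactly $J_{<t}$ and the bits read so far. Given them, the unread bits are uniform, so $u_t$ and $v_t$ have the same conditional law. Since $\chi$ is independent of all the points, (b) holds.

Use whichever construction has the larger $n$. Since $q\ge s/12$, $\kappa\ge K/3$, and $K\le s$, it forces at least
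$$c\sqrt{Ks\,(b+L_0+1)}\tag{11}$$
expected mistakes.

*Part 2 (Composition with a small star number).* Call $(j,\pm)$ the *direction* of the input $(j,\pm,\tau)$. For each direction, the supports $\{h\in\mathcal B:h(z)\ne0\}$ of its inputs $z$ are nested. Choose a total order on $\mathcal B$ in which all these supports are upper sets.

Let $k=\lfloor\ln N/(2\ln(Ks))\rfloor\ge1$ and $\mathcal H=\mathcal B^k$, so that $|\mathcal H|\le N$. Its inputs are pairs $(\mathbf w,z)$, where $\mathbf w\in\mathcal B^{j-1}$ for some level $1\le j\le k$ and $z$ is a base input. Compare tuples lexicographically in the order attached to the direction of $z$, and define
$$(h_1,\dots,h_k)(\mathbf w,z)=\begin{cases}0,&(h_1,\dots,h_{j-1})\prec\mathbf w,\\ h_j(z),&(h_1,\dots,h_{j-1})=\mathbf w,\\ K-1,&(h_1,\dots,h_{j-1})\succ\mathbf w.\end{cases}$$

Consider a star with center $\mathbf h_0$. The *cells* $\{\mathbf h:\mathbf h(x)=\mathbf h_0(x)\}$ of its points $x$ are pairwise incomparable under inclusion. Within one direction, however, the cells fall into three chains:

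- Cells with label $0$ are lower sets of the lexicographic order on $\mathcal B^k$.
- Cells with label $K-1$ are upper sets. This includes the case $K=2$.
- A level-$j$ cell with any other label fixes the first $j-1$ coordinates, and the $\chi$-value of the $j$th, to those of $\mathbf h_0$. It also restricts the $j$th coordinate to a support. Two such cells of the same level are nested because the supports are. For different levels, the deeper cell is contained in the other.

There are $2q$ directions, so $\mathfrak s\le6q\le s$.

*Part 3 (The stream).* Put $L_0=\lfloor L/k\rfloor$. Draw $k$ independent copies of the classifier and stream of Part 1, with classifiers $h_1,\dots,h_k$. In block $j$, present the $j$th stream with each input $z$ replaced by $((h_1,\dots,h_{j-1}),z)$. The classifier $(h_1,\dots,h_k)$ errs at most $L$ times.

Conditionally on the earlier blocks, the learner acts on block $j$ as an alarm learner for $\mathcal B$. Summing (11) gives
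$$\mathbb E[M]\ge c\sqrt{Ks\,k\,(kb+L)} .$$
Now $k\ge\ln N/(4\ln(Ks))$, $b\ge\ln(Ks)$, and $\sigma\le12Ks/\ln(Ks)$. Together with the trivial bound, this proves the theorem. ∎

### E. Proof of Theorem 3

*Part 1 (Retaining learners).* The lower bound is the trivial bound. The upper bound is the standard weighted-majority argument (cf. [4]). Predict the weighted plurality label, and after a mistake halve the weights of its voters. Each mistake removes at least a fraction $1/(2K)$ of the total weight, while the best classifier is halved at most $L$ times. Thus $M\le2K(L+\ln N)$.

*Part 2 (Alarm lower bound).* Take a star $x_1,\dots,x_{\mathfrak s}$ with witnesses $h_0,\dots,h_{\mathfrak s}$. Let $f=h_0$, $h=h_I$, and $v_t=x_I$, with $I$ uniform. Let the $u_t$ be independent uniform points of the star, and put $n=\min\{T,\lfloor\mathfrak s(L+1)/4\rfloor\}$. Markov's inequality gives (a), and (b) holds with $\kappa=1$. Lemma 2 and the trivial bound yield $M_{\rm al}\ge c\Psi(\mathfrak s)$.

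*Part 3 (Silent lower bound).* We adapt the apple-tasting argument of [7]. Take an eluder sequence $x_1,\dots,x_{\mathfrak e}$ with witnesses $h_0,\dots,h_{\mathfrak e}$. Put
$$n=\min\{\mathfrak e(L+1),\lceil T/2\rceil\},\qquad R=\lfloor\tfrac14\min\{\sqrt n,1/\rho\}\rfloor .$$
The reference stream presents each $(x_i,h_0(x_i))$ in order, $L+1$ times each, and stops after $n$ rounds. If it forces $R$ expected mistakes, we are done. Otherwise some round $t$, with input $x_i$ say, has mistake probability below $R/n$.

Keep the first $t-1$ rounds and append $R$ copies of $(x_i,h_i(x_i))$. This stream has length at most $T$, and $h_i$ errs on it at most $L$ times.

The record stays frozen until a copy is resolved. Resolving a copy requires mode $\mathrm F$ or a prediction different from $h_0(x_i)$. With the frozen record, this has unconditional probability at most $\rho+R/n$ for each copy. By a union bound, all copies are rejected with probability at least $1-R(\rho+R/n)\ge1/2$. Together with the trivial bound, this gives $M_{\rm sil}\ge c\Psi(\mathfrak e)$.

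*Part 4 (Silent upper bounds).* Let $h^\star$ make at most $L$ errors. Let $V$ be the set of classifiers with at most $L$ errors on the recorded samples, so that $h^\star\in V$ always. Call a round *contested* if members of $V$ disagree on its input. On other rounds, predict their common label, which is that of $h^\star$.

At most $\mathfrak e(2L+1)$ contested rounds are resolved, by the pigeonhole argument of [11]. Indeed, each such round has a witness in $V$ that disagrees with $h^\star$ on it and on at most $2L$ earlier resolved rounds. Maintain $2L+1$ lists, and append the round to a list on which its witness agrees with $h^\star$. Each list is then an eluder sequence.

Put $n_0=\min\{\mathfrak e(2L+1),T\}\ge L$. If $M'$ counts the mistakes on contested rounds, there are at most $n_0+M'$ contested rounds.

On these rounds, run EXP4 [3] with a fixed exploration rate $\lambda\le1/4$. That is, sample from $p_y=(1-\lambda)\pi_y+\lambda/K$, and after a correct prediction multiply the weights of its voters by $e^g$, where $g=\lambda/(Kp_y)\le1$. This learner is silent. In the notation of Appendix A, the bounds $e^g-1\le g+g^2$, $\pi_y\le2p_y$, and $w\le1-\pi_y+\lambda$ give
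$$\mathbb E[\Delta]\ge\frac\lambda K\Big(1-\iota-\pi_y-\frac{2\lambda}K\Big)\ge\frac\lambda K(w-\iota-2\lambda).$$
If $L'$ counts the errors of $h^\star$ on contested rounds, summation yields
$$(1-2\lambda)\,\mathbb E[M']\le\mathbb E[L']+2\lambda n_0+K\ln N/\lambda .$$
Hence $\mathbb E[M]\le L+8\lambda n_0+2K\ln N/\lambda$. Taking $\lambda=\min\{1/4,\sqrt{K\ln N/(4n_0)}\}$ gives
$$M_{\rm sil}\le L+8\sqrt{n_0K\ln N}+8K\ln N.\tag{12}$$

Alternatively, as in label-efficient prediction [16], follow a classifier drawn from $\pi$, and halve the weights of the wrong classifiers on full-feedback rounds only. Then $\mathbb E[\Delta]\ge\rho(w/2-\iota\ln2)$, so
$$M_{\rm sil}\le2L+2\ln N/\rho.\tag{13}$$
The smaller of (12) and (13) is at most $CK\ln N\cdot\Psi(\mathfrak e)$.

*Part 5 (Alarm upper bound).* Bounds (12) and (13) also hold for $M_{\rm al}$, and supply the terms $\sqrt T$ and $1/\rho$. Theorem 1 with $s=\mathfrak s$ supplies the remaining term, because $\sigma\le6K^2\mathfrak s$ and $L+\ln N\le2(L+1)\ln N$. ∎

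### F. Proof of Corollary 2

Choose $x,h_0,h_1$ with $h_0(x)\ne h_1(x)$. Use $k=\lfloor m/2\rfloor$ blocks, each of length at most $T'=\lfloor T/k\rfloor$.

In each block, repeat Part 3 of Appendix E. The reference stream is now $\lceil T'/2\rceil$ copies of $(x,h_0(x))$, and the appended sample is $(x,h_1(x))$. That argument uses only unconditional probabilities, so it remains valid with the random record left by earlier blocks. Each block consists of at most two noiseless intervals and forces $c\min\{\sqrt{T'},1/\rho\}$ expected mistakes. Summing over the blocks proves the claim. ∎

## References

[1] S. Hu, Z. Liu, L. Hao, Y. Cheng, and X. He, "PB-OEL: A performance-bounded online ensemble learning framework with mixed feedback for real-time safety assessment," arXiv:2503.15581.

[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice Hall, 1989.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

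[4] P. Auer and P. M. Long, "Structural results about on-line learning models with and without queries," *Machine Learning*, vol. 36, 1999.

[5] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, "Bandit-feedback online multiclass classification: Variants and tradeoffs," arXiv:2402.07453.

[6] L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran, "The real price of bandit information in multiclass classification," arXiv:2405.10027.

[7] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, 2000.

[8] V. Raman, U. Subedi, A. Raman, and A. Tewari, "Apple tasting: Combinatorial dimensions and minimax rates," arXiv:2310.19064.

[9] S. Sarangi and G. Sinha, "Learning from failures: When contrastive post-training beats success conditioning," arXiv:2611.39411.

[10] S. Hanneke and L. Yang, "Minimax analysis of active learning," *JMLR*, vol. 16, 2015.

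[11] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[12] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, "Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective," *COLT*, 2021.

[13] G. Li, P. Kamath, D. J. Foster, and N. Srebro, "Understanding the eluder dimension," *NeurIPS*, 2022.

[14] S. Hanneke, "The star number and eluder dimension: Elementary observations about the dimensions of disagreement," *COLT*, 2024.

[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[16] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, 1962.
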